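\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\Vert#1\Vert_2}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\op}{op}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Proof of the Error Bound for Multi-Linear\\ Sum-Product Algorithms under Stochastic Rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under stochastic rounding (SR), rounding errors partly cancel, and concentration inequalities turn this cancellation into forward error bounds. De Oliveira Castro, El Arar, Petit and Sohier stated such a bound for all computations made of additions, subtractions and multiplications in which the two factors of a product never share a rounding error. Inputs are exact, and overflow and underflow are excluded. Their argument assembles a new martingale at each node of the computation graph. We give a shorter proof, with the same constants, that uses a single martingale in the order of execution. Its increments are controlled by distributivity and one triangle inequality, and the Azuma--Hoeffding inequality concludes. The proof needs only bounded, mean independent errors of mean zero. It also closes a gap in the original argument for graphs that reuse intermediate results. We deduce the bounds for pairwise summation, Horner's rule and Karatsuba multiplication.
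\end{abstract}

\section{Introduction}

\emph{Stochastic rounding} (SR) sends a real number to one of its two floating-point neighbors, with probabilities that make the result correct on average. Each rounding error then has mean zero whatever happened before it~\cite{chm}. For a sum of $n$ terms with unit roundoff $u$ and $nu\ll1$, this replaces the worst-case factor $nu$ by a factor of order $\sqrt n\,u$ with high probability. The surveys~\cite{survey,survey26} describe the applications and the hardware.

Most analyses of SR follow one of two routes. The first writes the computed result as a weighted sum of products of factors $1+\delta$, as in classical error analysis~\cite[chap.~3]{higham}, and studies each product separately. Connolly, Higham and Mary~\cite{chm} combine the products with a union bound, which costs a logarithmic factor. El Arar et al.~\cite{variance} combine them with the triangle inequality for standard deviations, which leads to a Chebyshev bound. The second route follows the total error as a martingale. It was taken for inner products by Ipsen and Zhou~\cite{ipsen}, for Horner's rule by El Arar et al.~\cite{positive}, and for summation trees by Hallman and Ipsen~\cite{hallman}. More recently, Shi~\cite{shi} propagated martingale bounds through tensor programs, using remainder terms and a union bound over intermediate values.

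The general theorem is due to de Oliveira Castro, El Arar, Petit and Sohier~\cite[Theorems~3.3 and~3.6]{source}. Consider a directed acyclic graph (DAG) of operations $+,-,\times$ with exact inputs and without overflow or underflow, in which the operands of a multiplication never share a rounding error. The theorem says that a result $z\neq0$ is computed with
\begin{equation}\label{eq:intro}
\frac{\abs{\hat z-z}}{\abs z}\le \mathcal K_z\sqrt{u\bigl((1+u)^{2m_z}-1\bigr)}\,\sqrt{\ln(2/\lambda)}
\end{equation}
with probability at least $1-\lambda$. The length $m_z$ and the condition number bound $\mathcal K_z$ are given by recurrences on the graph. The proof in~\cite{source}, the only one we know of, aims at a martingale with $m_z$ steps. It therefore needs one construction for sums, another for products, a schedule for the operands, and an inductive bound on the increments for each construction.

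This paper starts from the observation that the number of steps does not matter. The Azuma--Hoeffding inequality depends only on the Euclidean norm of the vector of increment bounds. We take one step per operation, in the order of execution, and read that norm off the classical expansion. The expansion and the martingale are both familiar from the work above. The closest precedent for our estimate is the inequality $(\sum_k s_k^2)^{1/2}\le\sqrt h\sum_i\abs{x_i}$ of Hallman and Ipsen~\cite{hallman}, for the partial sums $s_k$ of a summation tree of height $h$. We extend it to multi-linear DAGs and to all orders in $u$.

Section~\ref{sec:main} contains the whole proof of~\eqref{eq:intro}. Section~\ref{sec:examples} applies the bound to the three algorithms of~\cite{source}. Section~\ref{sec:reuse} compares the two arguments. On trees, we recover a martingale with $m_z$ steps by grouping ours. On a DAG with five operations, we show that the process constructed in~\cite{source} is not a martingale, so our proof also fills a gap.

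\section{Preliminaries}\label{sec:prelim}

We write $\gamma_n(u)=(1+u)^n-1$ and $\norm{\cdot}$ for the Euclidean norm. Throughout, inputs are fixed floating-point numbers, and no overflow or underflow occurs.

The mode \emph{SR-nearness} leaves representable numbers unchanged. If $x$ lies strictly between two consecutive floating-point numbers $x^-<x^+$, it returns $x^+$ with probability $(x-x^-)/(x^+-x^-)$ and $x^-$ otherwise, using a fresh random draw. The expected result is $x$. In base $\beta$ and precision $p$, with $u=\beta^{1-p}$, we have $x^+-x^-\le u\abs x$.

Number the operations of a computation $1,\dots,N$ in the order of execution. For a node $\mathtt z$, let $z$ be its exact value and $\hat z$ its computed value. If operation $k$ is $\mathtt z\leftarrow\mathtt x\op\mathtt y$, then
\[
\hat z=(\hat x\op\hat y)(1+\delta_k),
\]
where $\delta_k=0$ when no rounding is needed. The errors $\delta_1,\dots,\delta_{k-1}$ determine $\hat x$ and $\hat y$, and the rounding is unbiased. Hence, as shown in~\cite[Lemma~5.2]{chm},
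\begin{equation}\label{eq:model}
\abs{\delta_k}\le u\qquad\text{and}\qquad \E[\delta_k\mid\delta_1,\dots,\delta_{k-1}]=0\qquad(1\le k\le N).
\end{equation}
The main theorem uses nothing else about the rounding.

\begin{definition}
Integrable random variables $M_0,\dots,M_N$ form a \emph{martingale} with respect to $\delta_1,\dots,\delta_N$ if each $M_k$ is a function of $\delta_1,\dots,\delta_k$, and $\E[M_k-M_{k-1}\mid\delta_1,\dots,\delta_{k-1}]=0$ for $k\ge1$.
\end{definition}

\begin{lemma}[Azuma--Hoeffding inequality~\cite{azuma,hoeffding}]\label{lem:azuma}
Let $M_0,\dots,M_N$ be a martingale, and let $b\in\mathbb R^N$ be a deterministic vector with $\abs{M_k-M_{k-1}}\le b_k$ for all $k$. For $0<\lambda<1$, with probability at least $1-\lambda$,
\[
\abs{M_N-M_0}\le\norm b\sqrt{2\ln(2/\lambda)}.
\]
\end{lemma}

\section{Errors in multi-linear computation graphs}\label{sec:main}

Consider a computation DAG with operations in $\{+,-,\times\}$. For a node $\mathtt z$, let $D_z\subseteq\{1,\dots,N\}$ be the set of operations on which it depends, including its own. This set is empty for an input.

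\begin{definition}
The DAG is \emph{multi-linear} if $D_x\cap D_y=\emptyset$ at every multiplication $\mathtt z\leftarrow\mathtt x\times\mathtt y$.
\end{definition}

This is the hypothesis of~\cite{source}. Each node receives a \emph{length} $m_z$ and a \emph{weight} $W_z$:
\begin{center}
\begin{tabular}{lll}
\toprule
node & $m_z$ & $W_z$\\
\midrule
input & $0$ & $\abs z$\\
$\mathtt z\leftarrow\mathtt x\pm\mathtt y$ & $\max\{m_x,m_y\}+1$ & $W_x+W_y$\\
$\mathtt z\leftarrow\mathtt x\times\mathtt y$ & $m_x+m_y+1$ & $W_xW_y$\\
\bottomrule
\end{tabular}
\end{center}
For $z\ne0$, put $\mathcal K_z=W_z/\abs z$. When no exact value vanishes, the last column becomes
\[
\mathcal K_z=1,\qquad
\mathcal K_z=\frac{\abs x\mathcal K_x+\abs y\mathcal K_y}{\abs{x\pm y}},\qquad
\mathcal K_z=\mathcal K_x\mathcal K_y,
\]
so $\mathcal K_z$ is the constant of~\cite{source}. Our $m_z$ is the number of martingale steps in that paper, written $m-1$ in its Section~3 and $m$ in its Section~4.

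\subsection{Expansion of the computed value}

The first lemma is the distributive law, applied without collecting terms.

\begin{lemma}\label{lem:expand}
For each node $\mathtt z$ of a multi-linear DAG, there is a finite deterministic list of pairs $(c_j,S_j)$, with $c_j\in\mathbb R$, $S_j\subseteq D_z$ and $\abs{S_j}\le m_z$, such that
\[
\hat z=\sum_jc_j\prod_{i\in S_j}(1+\delta_i),\qquad z=\sum_jc_j,\qquad W_z=\sum_j\abs{c_j}.
\]
\end{lemma}

\begin{proof}
For an input, take the single pair $(z,\emptyset)$. Let operation $k$ be $\mathtt z\leftarrow\mathtt x\op\mathtt y$, and by induction let $(c,S)$ and $(c',S')$ range over the lists of $\mathtt x$ and $\mathtt y$. For $\mathtt x\pm\mathtt y$, take all pairs $(c,S\cup\{k\})$ and $(\pm c',S'\cup\{k\})$. For $\mathtt x\times\mathtt y$, take all pairs $(cc',S\cup S'\cup\{k\})$. All these unions are disjoint, since $k$ is a new index and, for a product, $S\cap S'\subseteq D_x\cap D_y=\emptyset$. This gives the formulas for $\hat z$ and $z$. The bound on $\abs{S_j}$ and the formula for $W_z$ follow from the table.
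\end{proof}

\subsection{The martingale and the error bound}

\begin{theorem}\label{thm:main}
Let $\mathtt z$ be a node of a multi-linear DAG whose rounding errors satisfy~\eqref{eq:model}, as they do under SR-nearness. Then $\hat z-z$ is the last term of a martingale starting at $0$, and for all $0<\lambda<1$,
\begin{equation}\label{eq:main}
\abs{\hat z-z}\le W_z\sqrt{u\gamma_{2m_z}(u)}\,\sqrt{\ln(2/\lambda)}
\end{equation}
with probability at least $1-\lambda$.
\end{theorem}

\begin{proof}
In the expansion of Lemma~\ref{lem:expand}, keep only the first $k$ rounding errors:
\[
M_k=\sum_jc_j\prod_{i\in S_j,\ i\le k}(1+\delta_i)\;-\;z .
\]
Then $M_0=0$, $M_N=\hat z-z$, and
\begin{equation}\label{eq:step}
M_k-M_{k-1}=\delta_kH_k,\qquad H_k=\sum_{j:\ k\in S_j}c_j\prod_{i\in S_j,\ i<k}(1+\delta_i).
\end{equation}
Since $H_k$ is a bounded function of $\delta_1,\dots,\delta_{k-1}$, \eqref{eq:model} shows that $(M_k)$ is a martingale.

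Let $v_j\in\mathbb R^N$ have the entries $1,\,1+u,\,\dots,\,(1+u)^{\abs{S_j}-1}$ at the positions in $S_j$, taken in increasing order, and zeros elsewhere. For $k\in S_j$, the $k$th entry of $v_j$ bounds the absolute value of the product in~\eqref{eq:step}. Thus $\abs{M_k-M_{k-1}}\le u\abs{H_k}\le b_k$, where $b=u\sum_j\abs{c_j}v_j$. By the triangle inequality,
\begin{equation}\label{eq:norm}
\norm b\le u\sum_j\abs{c_j}\norm{v_j}
\le uW_z\Bigl(\sum_{i=0}^{m_z-1}(1+u)^{2i}\Bigr)^{1/2}
=W_z\sqrt{\frac{u\gamma_{2m_z}(u)}{2+u}} .
\end{equation}
Lemma~\ref{lem:azuma} gives~\eqref{eq:main}.
\end{proof}

Dividing by $\abs z$ gives~\eqref{eq:intro}, and so proves Theorems~3.3 and~3.6 of~\cite{source} together. Intermediate values are allowed to vanish. Since $\gamma_{2m}(u)\le2mu\,e^{2mu}$, the relative bound is $\mathcal O(\mathcal K_z\sqrt{m_z}\,u)$ for fixed $\lambda$ and bounded $m_zu$.

\section{Error analysis of three algorithms}\label{sec:examples}

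To apply Theorem~\ref{thm:main}, one only has to evaluate the two recurrences of the table. We first note that for SR-nearness itself, a standard refinement of Lemma~\ref{lem:azuma} improves the constant.

\begin{corollary}\label{cor:half}
For a multi-linear DAG under SR-nearness with $u=\beta^{1-p}$, the right-hand side of~\eqref{eq:main} may be divided by $2$. In particular, if $u\le1/2$, then~\eqref{eq:main} holds with $m_z$ replaced by any integer $\ell\ge\max\{m_z-1,1\}$.
\end{corollary}

\begin{proof}
Given $\delta_1,\dots,\delta_{k-1}$, the error $\delta_k$ takes at most two values, at distance at most $u$. By~\eqref{eq:step}, $M_k-M_{k-1}$ therefore lies in an interval of length at most $b_k$ determined by the past. For such a martingale, $\mathbb P(\abs{M_N-M_0}\ge t)\le2\exp(-2t^2/\norm b^2)$ for all $t>0$ when $b\ne0$~\cite{mcdiarmid}, and the case $b=0$ is trivial. With~\eqref{eq:norm}, this proves the first claim. For the second, we have
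\[
\gamma_{2m_z}(u)\le\gamma_{2\ell+2}(u)=(1+u)^2\gamma_{2\ell}(u)+\gamma_2(u)\le4\gamma_{2\ell}(u).\qedhere
\]
\end{proof}

Each bound below holds under SR-nearness with probability at least $1-\lambda$.

\subsection{Pairwise summation}

A tree of height $h$ computing $z=\sum_{i=1}^nx_i$ has no multiplication, so it is multi-linear. The table gives $m_z=h$ and $W_z=\sum_i\abs{x_i}$. Hence
\[
\abs{\hat z-z}\le\Bigl(\sum_{i=1}^n\abs{x_i}\Bigr)\sqrt{u\gamma_{2h}(u)}\,\sqrt{\ln(2/\lambda)} .
\]
Pairwise summation has $h=\lceil\log_2n\rceil$, which gives the bound of~\cite{nonlinear}. For $n\ge2$ and $u\le1/2$, Corollary~\ref{cor:half} allows the value $\lfloor\log_2n\rfloor$ that appears in~\cite[Theorem~4.1]{source}.

\subsection{Horner's rule}

Let $P(x)=\sum_{i=0}^na_ix^i$. Each of the $n$ stages of Horner's rule multiplies by the input $x$ and then adds an input $a_i$, so the DAG is multi-linear. A stage increases the length by $2$ and changes the weight $W$ into $W\abs x+\abs{a_i}$. We obtain the bound of~\cite{positive} and~\cite[Theorem~4.2]{source}:
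\[
\bigl|\hat P(x)-P(x)\bigr|\le\Bigl(\sum_{i=0}^n\abs{a_ix^i}\Bigr)\sqrt{u\gamma_{4n}(u)}\,\sqrt{\ln(2/\lambda)} .
\]

\subsection{Karatsuba multiplication}

Let $A$ and $B$ be input polynomials with $2^n$ coefficients each. For $n=0$, their product is one scalar multiplication. For $n\ge1$, put $q=2^{n-1}$ and split $A=A_hX^q+A_l$ and $B=B_hX^q+B_l$. The subtractive Karatsuba algorithm computes recursively
\[
P_0=A_lB_l,\qquad P_1=(A_h-A_l)(B_l-B_h),\qquad P_2=A_hB_h .
\]
With the order of summation chosen in~\cite[Appendix~C]{source}, it returns
\begin{equation}\label{eq:kara}
AB=P_1X^q+\bigl((P_2X^{2q}+P_2X^q)+(P_0X^q+P_0)\bigr),
\end{equation}
where an addition is performed only at indices where both summands have a coefficient.

In every scalar multiplication, one operand is computed from $A$ alone and the other from $B$ alone. The DAG is therefore multi-linear, although it reuses intermediate results. Write $AB=\sum_{i=0}^dr_iX^i$ with $d=2^{n+1}-2$, and let $L_i=\lfloor\log_2\min\{i+1,d-i+1\}\rfloor$. Then $m_{r_i}\le3L_i+1$. This count is from~\cite[Theorem~4.4]{source}, and Appendix~\ref{app} gives a short proof. For each $i$, Theorem~\ref{thm:main} yields
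\[
\abs{\hat r_i-r_i}\le W_{r_i}\sqrt{u\gamma_{6L_i+2}(u)}\,\sqrt{\ln(2/\lambda)} .
\]
For $0<i<d$ and $u\le1/2$, Corollary~\ref{cor:half} replaces $6L_i+2$ by $6L_i$, the index in~\cite[Theorem~4.5]{source}. This replacement is not possible for $i\in\{0,d\}$, where $L_i=0$ and one rounding remains.

\section{Martingale length and reused results}\label{sec:reuse}

Our martingale has $N$ steps. The intermediate lemmas of~\cite{source} describe a process with $m_z$ steps whose $i$th increment is at most $u\mathcal K_z(1+u)^{i-1}$. Theorem~\ref{thm:main} does not need such a process, but it is natural to compare the two.

\paragraph{Trees.} When no intermediate result is reused, a martingale with $m_z$ steps is obtained by grouping ours.

\begin{proposition}
Suppose that the result of each operation is used as an operand at most once, and that $z\ne0$. Under SR-nearness, $(\hat z-z)/z$ is the last term of a martingale with $m_z$ steps that starts at $0$ and whose $i$th increment is at most $u\mathcal K_z(1+u)^{i-1}$ in absolute value.
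\end{proposition}

\begin{proof}
Discard the operations outside $D_z$, and give the others levels in $\{1,\dots,m_z\}$ recursively. For $\mathtt x\pm\mathtt y$, keep the levels of both subtrees. For $\mathtt x\times\mathtt y$, add $m_x$ to the levels in the subtree of $\mathtt y$. In both cases, give the root level $m_z$. By induction, each operation has a higher level than the other operations it depends on, and the elements of each $S_j$ have distinct levels.

The probability of any outcome is the product, over the operations, of the probability of each rounding given its operands. It does not depend on the order of execution, so we may execute by increasing level. Sampling $M_k/z$ at the end of each level gives a martingale with $m_z$ steps. Each $S_j$ has at most one element of level $i$, preceded by at most $i-1$ others. Hence the $b_k$ of level $i$ sum to at most $uW_z(1+u)^{i-1}$.
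\end{proof}

\paragraph{Graphs with reuse.} At an addition, \cite[Lemma~3.1]{source} takes a linear combination of the martingales of the two operands. This is justified when they are martingales for a common filtration. With reuse, one rounding error can enter the two processes at different times, and the combination can fail to be a martingale.

For example, let operations $1$ and $2$ compute $\mathtt s$ and $\mathtt t$, each a sum of two inputs, with $s$ and $t$ positive and not representable. Let operations $3$, $4$ and $5$ be
\[
\mathtt x\leftarrow\mathtt s\times\mathtt t,\qquad
\mathtt y\leftarrow\mathtt s+\mathtt t,\qquad
\mathtt z\leftarrow\mathtt x+\mathtt y .
\]
This DAG is multi-linear. In~\cite{source}, the first step of the process for $\mathtt x$ is $\delta_1$, and that of the process for $\mathtt y$ is $(s\delta_1+t\delta_2)/y$. The process for $\mathtt z$ thus has a first step $\Psi_1$ and a last term $\Psi=(\hat z-z)/z$ with
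\begin{align*}
z\Psi_1&=(st+s)\delta_1+t\delta_2,\\
z(\Psi-\Psi_1)&=st(1+\delta_1)\delta_2+\hat s\hat t\,\delta_3+(\hat s+\hat t)\delta_4+(\hat x+\hat y)\delta_5 .
\end{align*}
A martingale, for any filtration, would satisfy $\E[\Psi_1(\Psi-\Psi_1)]=0$. Under SR-nearness, however, \eqref{eq:model} gives
\[
z^2\,\E[\Psi_1(\Psi-\Psi_1)]=st^2\,\E[(1+\delta_1)\delta_2^2]>0,
\]
since $1+\delta_1>0$ and $\delta_2\ne0$. By symmetry, scheduling $\mathtt t$ before $\mathtt s$ fails too. We make no claim about the existence of another martingale with $m_z$ steps on general DAGs. The error bound~\eqref{eq:intro} is unaffected, since Theorem~\ref{thm:main} proves it for every multi-linear DAG.

\section{Conclusion}

The probabilistic error bound for multi-linear sum-product algorithms follows from the classical expansion of the computed value, the martingale obtained by truncating it, and the triangle inequality~\eqref{eq:norm}. The induction on the graph is purely algebraic, and multi-linearity is used once, to ensure that no factor $1+\delta_k$ is repeated in a term. In this proof, $m_z$ bounds the number of rounding errors in one term of the expansion. That number is independent of the order of execution, which is why reused results need no separate treatment.

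\appendix
\section{Lengths in Karatsuba multiplication}\label{app}

For the induction, allow the coefficients of $A$ and $B$ to have lengths at most $m_A$ and $m_B$, and put $\mu=m_A+m_B$. We claim that the central coefficient of $AB$, of index $2^n-1$, has length at most $3n+1+\mu$, and that all the others have length at most $3n-2+\mu$.

For $n=0$, this is the rule for a product. For $n\ge1$, passing from a subproduct to~\eqref{eq:kara} adds at most $3$ to the inductive bounds. Indeed, $P_0$ and $P_2$ go through at most three additions, while $P_1$ goes through one and has $\mu+2$ in place of $\mu$. This proves the claim for the central index $2q-1$, and for every index that receives no central coefficient of a subproduct. The remaining indices are $q-1$ and $3q-1$. There, the central coefficient of $P_0$ or $P_2$ is the only term, so the length is at most $3(n-1)+1+\mu=3n-2+\mu$.

Now take $\mu=0$ and $i\le d/2$, and let $\ell$ be the least nonnegative integer with $i\le2^\ell-1$. The first $q$ coefficients in~\eqref{eq:kara} are copied from $P_0$. Hence $r_i$ is produced by the recursive call on the lowest $2^\ell$ coefficients of $A$ and $B$. If $i=2^\ell-1$, it is central in that call and $L_i=\ell$. Otherwise it is not central and $L_i=\ell-1$. In both cases the claim gives $m_{r_i}\le3L_i+1$. For $i\ge d/2$, the same argument applies to $d-i$, since the last $q$ coefficients are copied from $P_2$.

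\end{document}
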